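\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\des}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{Recovering Tree-Sparse Vectors \\ with Hierarchical Sums of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector of length $n$ supported on a rooted $k$-vertex subtree of a binary tree is determined by $O(k)$ linear measurements. Indyk asked whether $O(k)$ measurements also suffice to recover every vector with an $\ell^1$-error within a constant factor of its best tree-sparse approximation. We show that the answer is no, and that the necessary overhead is exponentially smaller than in known constructions. For $k\geqslant\log(n/k)$, the optimal number of measurements lies between $k(\log\log(n/k))^{1-o(1)}$ and $O(k(\log\log(n/k))^2)$; the previous upper bound was $O(k\log(n/k)/\log\log(n/k))$. With $O(k)$ measurements, the best approximation factor is $(\log\log(n/k))^{1-o(1)}$. The construction resembles hierarchical multiple kernel learning: the measurements come from a sum of kernels indexed by a directed graph, and dual certificates are obtained by growing a hull in this graph. It applies to any family of supports. The lower bound holds for all matrices and all decoders.
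\end{abstract}

\section{Introduction}

Sparse recovery reconstructs a vector $x\in\rb^n$ from a few linear measurements $Ax$. With $O(k\log(n/k))$ rows, a single matrix $A$ allows every $x$ to be recovered with an $\ell^1$-error at most a constant $C$ times its distance to the $k$-sparse vectors~\cite{crt,cdd}. This number of rows is optimal~\cite{dipw,fpru}, because there are $\binom nk$ supports to tell apart.

Supports are often hierarchical: a coordinate is large only if its ancestors in some graph are also selected. Wavelet coefficients are the usual example. A binary tree has at most $4^k$ rooted subtrees with $k$ vertices, so the counting obstruction disappears, and model-based compressive sensing recovers tree-sparse vectors from $O(k)$ measurements~\cite{bcdh}. Indyk asked whether the $\ell^1$-guarantee above, with a constant $C$, can also be obtained from $O(k)$ measurements in the tree model~\cite{open}.

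To our knowledge, two results represent the state of the art. With $O(k)$ rows, one can achieve $C=O(\sqrt{\log n})$~\cite{bcdh,ip}. With constant $C$, Indyk and Razenshteyn~\cite{ir} achieve $O(k\log(n/k)/\log\log(n/k))$ rows when $k$ is large compared with $\log n$, and an efficient decoder was given in~\cite{bbc}. It is also shown in~\cite{ir} that this number is optimal among matrices that nearly preserve the $\ell^1$-norm of tree-sparse vectors (RIP-1 matrices). For general matrices, we know of no earlier lower bound beyond $\Omega(k)$. Two questions therefore remain: (1) Can general matrices go below the RIP-1 barrier? (2) Can they reach $O(k)$?

We answer the first question positively, with a construction that resembles Bach's hierarchical multiple kernel learning~\cite{bach}. There, a very large sum of basis kernels is arranged in a directed acyclic graph and explored by growing an ancestor-closed set, the \emph{hull}, through the sources of its complement. In Section~\ref{sec:model}, we place such a sum of kernels on the \emph{coordinates} of $x$, using an auxiliary random graph. In Section~\ref{sec:upper}, we show that growing a hull in this graph extends any sign pattern on an allowed support to a bounded function of small Hilbertian norm. This reduces the overhead to $(\log\log(n/k))^2$.

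Finally, in Section~\ref{sec:lower}, we answer the second question negatively. The proof compares successive layers of a hierarchical norm, evaluated on a random combination of the rows of $A$.

\section{Recovery of hull-sparse vectors}
\label{sec:model}

Let $V$ be a set of $n$ coordinates and $\M$ a nonempty family of subsets of $V$, each of size at most $k$, where $1\leqslant k\leqslant n$. For $x\in\rb^V$, let $\sigma(x)=\min_{T\in\M}\|x_{T^c}\|_1$. A matrix $A\in\rb^{m\times V}$ \emph{allows recovery with factor $C\geqslant1$} if there is a map $Ax\mapsto\hat x$ such that
\begin{equation}
\label{eq:goal}
\|x-\hat x\|_1\leqslant C\,\sigma(x)\qquad\mbox{for all }x\in\rb^V .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\rb^S$ for the vectors supported on $S$. The symbol $\log$ denotes the logarithm in base two.

\subsection{Hulls and the tree model}

We use the vocabulary of~\cite{bach}. In a directed acyclic graph (DAG), every vertex counts among its own ancestors and descendants, and $\des(v)$ is the set of descendants of $v$. The set $\hull(W)$ consists of all ancestors of elements of $W$, and $W$ is a \emph{hull} if $W=\hull(W)$. The \emph{sources} of a set are its elements that have no parent in it.

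In the \emph{tree model}, $V$ is a complete binary tree and $\M$ is the family of hulls with at most $k$ vertices. Let $m(n,k,C)$ be the least number of rows that allows recovery with factor $C$ in this model, and put
$$h=\min\{k,\log(n/k)\},\qquad L=\log(2+h).$$
For $k\geqslant\log(n/k)\geqslant2$, the quantity $L$ is of order $\log\log(n/k)$. Our main result follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} below.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$, and for each $\eps\in(0,1)$ a constant $c_\eps>0$, such that for all $n$, $k$ and $C>3$,
$$c_\eps\,\frac{k\,L^{1-\eps}}{C}\ \leqslant\ m(n,k,C)\ \leqslant\ c\,k\Big(1+\frac{L^2}{(C-3)^2}\Big).$$
The lower bound holds for all $C\geqslant1$.
\end{theorem}

In particular, no constant factor can be achieved with $O(k)$ measurements. With $2ck$ measurements the factor $3+L$ is achievable, while any scheme with $O(k)$ measurements has factor at least $L^{1-o(1)}$.

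\subsection{A graph-structured kernel on the coordinates}
\label{sec:kernel}

We return to a general family $\M$. Let $\Sc$ be the family of unions of two members of $\M$, and let
$$K=2k+\lceil2\log|\M|\rceil .$$
Then $\Sc$ has at most $2^K$ members, each of size at most $K$. Let $J$ be the least nonnegative integer with $n\leqslant K2^{2^J}$.

We build a forest $U$ with levels $0,\dots,J$. For $j<J$, the vertices of level $j$ are the pairs in $\{1,\dots,K\}\times\{0,1\}^{2^j}$, and parents are obtained by truncating the binary word. The vertices of level $J$ are the coordinates $w\in V$. If $J\geqslant1$, each coordinate is attached to a vertex of level $J-1$; we call this choice a \emph{placement}. Level $j$ has at most $K2^{2^j}$ vertices, and we give each of them the weight $d_u=2^j$. Note that $U$ is unrelated to any graph used to define $\M$.

Each $u\in U$ defines a group $G_u=\des(u)\cap V$ and a basis kernel $k_u(w,w')=1_{G_u}(w)1_{G_u}(w')$. The kernel $\sum_u d_u^{-1}k_u$ has matrix $B^\top B$, where
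$$(Bx)_u=d_u^{-1/2}\sum_{w\in G_u}x_w .$$
On the feature space $\rb^U$, we use the weighted $\ell^1$-norm $\Omega(z)=\sum_u d_u^{1/2}|z_u|$. The groups of any one level are disjoint, so
\begin{equation}
\label{eq:lift}
\Omega(Bx)\leqslant(J+1)\|x\|_1 .
\end{equation}

\section{Sufficient number of measurements}
\label{sec:upper}

Our matrix is $A=\Gamma B$ with $\Gamma$ Gaussian. In other words, its rows are independent Gaussian processes on $V$ whose covariance is the kernel of Section~\ref{sec:kernel}. The results of this section are proved in Appendix~\ref{app:upper}.

\subsection{Certificates from a growing hull}

To bound the $\ell^1$-norm of a vector supported on $S\in\Sc$, we need a bounded function that agrees with its signs on $S$. We visit the elements of $S$ in turn and maintain their hull in $U$. Each new element lies below exactly one source of the complement of the current hull, and we overwrite the function on the whole group of that source. Overwriting keeps the function bounded by one. For a random placement, deep sources are rarely needed.

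\begin{proposition}[Certificates]
\label{prop:cert}
There is a placement with the following property. For all $S\in\Sc$ and $s\in[-1,1]^S$, there is $f\in[-1,1]^V$, equal to $s$ on $S$, such that
$$|\langle f,x\rangle|\leqslant8\sqrt K\,\|Bx\|\qquad\mbox{for all }x\in\rb^V.$$
\end{proposition}

Passing hash collisions to a further level is familiar from data structures such as Bloomier filters~\cite{bloomier}. The doubly exponential level sizes are those of generic chaining~\cite{talagrand}.

\subsection{Random projection of the feature space}

The space $\rb^U$ is large, but the weights $d_u$ grow fast enough for it to be projected on few dimensions. The next statement is a null space property for weighted sparsity, in the spirit of~\cite{rw}, which also accommodates the subspaces $B\rb^S$.

\begin{proposition}[Projection]
\label{prop:proj}
For every placement and every $q\geqslant K$, there is a matrix $\Gamma$ with $O(q)$ rows such that, for all $S\in\Sc$, $z\in B\rb^S$ and $z'\in\rb^U$,
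$$\Gamma(z+z')=0\quad\Longrightarrow\quad\|z+z'\|\leqslant\Omega(z')/\sqrt q .$$
\end{proposition}

\subsection{Recovery algorithm}

We use a minimum-residual decoder, as is usual for existence results of this kind~\cite{cdd,ir}.
\begin{itemize}
\item \textbf{Input}: the matrix $A=\Gamma B$ and the measurements $Ax$.
\item \textbf{Algorithm}: for each $T\in\M$, minimize $\|r\|_1$ over $\hat x\in\rb^T$ and $r\in\rb^V$ subject to $A(\hat x+r)=Ax$.
\item \textbf{Output}: the vector $\hat x$ of a solution with the smallest $\|r\|_1$.
\end{itemize}
The output is supported on a member of $\M$. The algorithm solves $|\M|$ linear programs, a number which in the tree model is polynomial in $n$ when $k=O(\log n)$, but not in general.

\begin{proposition}[Sufficient condition]
\label{prop:upper}
For every family $\M$ and every $\delta>0$, recovery with factor $3+\delta$ is possible with
$$m=O\bigg((k+\log|\M|)\Big(1+\frac{\log^2(2+\log(n/k))}{\delta^2}\Big)\bigg)$$
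rows, where the implied constant is absolute.
\end{proposition}

\textbf{Binary trees} \hspace*{.2cm}
A hull is described by two bits per vertex in breadth-first order, so $\log|\M|=O(k)$. Vertices of depth $k$ or more belong to no member of $\M$. We may give them zero columns and estimate them by zero, which preserves Eq.~(\ref{eq:goal}) and leaves at most $\min\{n,2^k\}$ coordinates. This gives the upper bound of Theorem~\ref{thm:main}.

\textbf{Directed grids and other DAGs} \hspace*{.2cm}
Suppose that the DAG has one source and that each vertex has at most $p$ children, as in the $p$-dimensional grids of~\cite{bach}. Breadth-first search describes a nonempty hull of size at most $k$ by a binary word of length $pk$ with fewer than $k$ ones. There are at most $(ep)^k$ such words. Hence $O(k\log(2p)\log^2(2+\log(n/k)))$ measurements give a constant factor.

\section{Necessary number of measurements}
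\label{sec:lower}

The loss in Section~\ref{sec:upper} comes from the number of levels in Eq.~(\ref{eq:lift}). We now show that in the tree model every matrix suffers a loss of this kind (see proof in Appendix~\ref{app:lower}).

\begin{proposition}[Necessary condition]
\label{prop:lower}
For every $\eps\in(0,1)$ there is $c_\eps>0$ such that, if a matrix with $m$ rows allows recovery with factor $C$ in the tree model, then $mC\geqslant c_\eps kL^{1-\eps}$.
\end{proposition}

As in the unstructured case~\cite{dipw,fpru}, we compare a packing with a covering in the image of the $\ell^1$-ball under $A$. Volume alone only gives $m=\Omega(k)$ here. To go further, we take a nearly Gaussian vector $y$ and consider the hierarchical norm $\sum_v d_v\|f_{\des(v)}\|_\infty$ of~\cite{cap}, the $\ell^\infty$ counterpart of the norm in~\cite{bach}, where $f$ is the restriction of $A^\top y$ to the leaves.

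With weights that turn each layer of this sum into an average, the layers increase with the height. Among about $L$ geometrically spaced heights, two consecutive layers are therefore nearly equal. Leaves that maximize $|f|$ in small subtrees then nearly maximize it in much larger ones. This forces the signed averages of the corresponding columns to cluster, and two averages in one cluster violate Eq.~(\ref{eq:goal}). The clustering step is modeled on the growth arguments behind the majorizing measure theorem~\cite{talagrand}. The Euclidean structure comes from a theorem of Pisier~\cite{pisier}.

\section{Conclusion}

Constant-factor $\ell^1$-recovery in the tree model requires more than $O(k)$ measurements, and the overhead is a power of $\log\log(n/k)$ once $k\geqslant\log(n/k)$. With $O(k)$ measurements, our bounds on the approximation factor match up to $L^{o(1)}$. Two problems are left open. For a fixed factor, we have located the exponent of $L$ only between one and two. We also do not know whether the upper bound can be attained by a decoder running in polynomial time for all $k$.

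\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Gaussian inequalities}

Let $\xi$ be a standard Gaussian vector and $\ball$ the Euclidean unit ball. For a bounded set $\Sigma$, let $\mathrm{w}(\Sigma)=\E\sup_{z\in\Sigma}\langle\xi,z\rangle$, and let $N(\Sigma,P)$ be the least number of translates of $P$ that cover $\Sigma$. Both appendices use the following standard facts (see, e.g.,~\cite{lt}), in which $c$ is an absolute constant.
\begin{itemize}
\item \emph{Concentration.} If $F_1,\dots,F_N$ are $1$-Lipschitz, then $\mathrm{var}\,F_i(\xi)\leqslant1$ and $\E\max_i(F_i(\xi)-\E F_i(\xi))\leqslant\sqrt{2\ln N}$.
\item \emph{Gordon's inequality}~\cite{gordon}. If $\Sigma$ consists of unit vectors and $\Gamma$ has $m$ independent standard Gaussian rows, then $\E\inf_{z\in\Sigma}\|\Gamma z\|\geqslant m/\sqrt{m+1}-\mathrm{w}(\Sigma)$.
\item \emph{Sudakov's inequality.} If $\Sigma$ contains $N$ points at mutual distances at least $r$, then $r\sqrt{\ln N}\leqslant c\,\mathrm{w}(\Sigma)$.
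\item \emph{Dudley's inequality.} If $\Sigma\subset r\ball$, then $\mathrm{w}(\Sigma)\leqslant c\int_0^r\sqrt{\ln N(\Sigma,t\ball)}\,dt$.
\end{itemize}

\subsection{Certificates (Proposition~\ref{prop:cert})}

Fix an order on $V$, and write $S\in\Sc$ as $w_1<\dots<w_a$, with $a\leqslant K$. Let $u_i$ be the ancestor of $w_i$ of smallest level that is not in $\hull(\{w_1,\dots,w_{i-1}\})$. It exists, since $w_i$ itself is not in this hull. The vertices $u_i$ are distinct, and $G_{u_i}$ contains $w_i$ but no earlier element of $S$.

\textbf{Choice of the placement} \hspace*{.2cm}
Attach the coordinates independently and uniformly at random. For $1\leqslant j\leqslant J$, the vertex $u_i$ has level at least $j$ only if $w_i$ shares its ancestor of level $j-1$ with an earlier element of $S$. Given the positions of the earlier elements, this has probability at most $K/(K2^{2^{j-1}})$. Therefore
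$$\E\big[2^{d_{u_i}/4}\,\big|\,\mbox{positions of }w_1,\dots,w_{i-1}\big]\leqslant2^{1/4}+\sum_{j\geqslant1}2^{-2^j/4}<4 .$$
By Markov's inequality, $\sum_id_{u_i}>16K$ has probability at most $4^K2^{-4K}=4^{-K}$. Since $|\Sc|\leqslant2^K$, some placement satisfies $\sum_id_{u_i}\leqslant16K$ for all $S\in\Sc$. We fix such a placement.

\textbf{Construction of $f$} \hspace*{.2cm}
Let $f_0=0$, and let $f_i$ be equal to $s_{w_i}$ on $G_{u_i}$ and to $f_{i-1}$ elsewhere. Then $f=f_a$ takes values in $[-1,1]$. It agrees with $s$ on $S$, because step $i$ does not change the values at earlier elements.

Any two groups are nested or disjoint. For $i'<i$, the group $G_{u_{i'}}$ contains $w_{i'}\notin G_{u_i}$, so it either contains $G_{u_i}$ or is disjoint from it. Hence $f_{i-1}$ is constant on $G_{u_i}$, and $f_i-f_{i-1}=t_i1_{G_{u_i}}$ with $|t_i|\leqslant2$. By the Cauchy--Schwarz inequality,$$|\langle f,x\rangle|=\Big|\sum_it_id_{u_i}^{1/2}(Bx)_{u_i}\Big|\leqslant\sqrt{64K}\,\|Bx\| .$$

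\subsection{Projection (Proposition~\ref{prop:proj})}

Let $\Sigma$ be the set of unit vectors of the form $z+z'$, where $z\in B\rb^S$ for some $S\in\Sc$ and $\Omega(z')\leqslant\sqrt q$. By homogeneity, it suffices to find $\Gamma$ whose null space misses $\Sigma$. By Gordon's inequality, it is enough to show that $\mathrm{w}(\Sigma)=O(\sqrt q)$.

Given such a vector, let $W=\{u:|z'_u|>\sqrt{d_u/q}\}$. Then
$$\sum_{u\in W}d_u\leqslant\sqrt q\,\Omega(z')\leqslant q,\qquad\|z'_{W^c}\|^2\leqslant\Omega(z')/\sqrt q\leqslant1 .$$
So $z+z'_W$ has norm at most $2$, and it lies in the subspace $B\rb^S+\rb^W$, of dimension at most $2q$. The number of sets $W$ of total weight at most $q$ is bounded by
$$8^q\prod_{u\in U}(1+8^{-d_u})\leqslant8^q\exp\Big(K\sum_{j\geqslant0}4^{-2^j}\Big)\leqslant8^qe^K .$$
There are thus $e^{O(q)}$ subspaces. The norm of the projection of $\xi$ on each of them is $1$-Lipschitz, with mean at most $\sqrt{2q}$. By concentration, the terms $z+z'_W$ contribute $O(\sqrt q)$ to $\mathrm{w}(\Sigma)$.

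For the remaining terms, let $\xi'_u=(|\xi_u|-2\sqrt{d_u})_+$. Then
$$\langle\xi,z'_{W^c}\rangle\leqslant2\,\Omega(z')+\|\xi'\|\,\|z'_{W^c}\|\leqslant2\sqrt q+\|\xi'\| .$$
Since $\E(|\xi_u|-t)_+^2\leqslant e^{-t^2/2}$ for $t\geqslant0$, we have $\E\|\xi'\|^2\leqslant K\sum_{j\geqslant0}(2e^{-2})^{2^j}\leqslant K\leqslant q$. This gives $\mathrm{w}(\Sigma)=O(\sqrt q)$.

\subsection{Recovery guarantee (Proposition~\ref{prop:upper})}

Take the placement of Proposition~\ref{prop:cert}, and apply Proposition~\ref{prop:proj} with
$$q=K\max\{1,\,256(J+1)^2/\delta^2\}.$$
If $J\geqslant1$, then $2^{J-1}<\log(n/K)$. So $J+1\leqslant3\log(2+\log(n/k))$ in all cases, and $A=\Gamma B$ has the announced number of rows.

Let $T\in\M$ attain $\sigma(x)$, and let $(\hat x,r)$ be the solution selected by the algorithm. The pair $(x_T,x_{T^c})$ is feasible, so $\|r\|_1\leqslant\sigma(x)$. Put $e=x_T-\hat x$ and $e'=x_{T^c}-r$. Then $e$ is supported on some $S\in\Sc$, $\|e'\|_1\leqslant2\sigma(x)$, and $\Gamma(Be+Be')=0$. By Proposition~\ref{prop:proj} and Eq.~(\ref{eq:lift}),
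$$\|B(e+e')\|\leqslant(J+1)\|e'\|_1/\sqrt q .$$
Let $f$ be the certificate for the signs of $e$ on $S$. Then
$$\|e\|_1=\langle f,e+e'\rangle-\langle f,e'\rangle\leqslant\big(8(J+1)\sqrt{K/q}+1\big)\|e'\|_1\leqslant(2+\delta)\sigma(x).$$
Finally, $\|x-\hat x\|_1\leqslant\sigma(x)+\|e\|_1\leqslant(3+\delta)\sigma(x)$.

\section{Proof of the lower bound}
\label{app:lower}

Fix $\eps\in(0,1)$ and let $\alpha=2-\eps$. In this appendix, $c_1,c_2,\dots$ are constants, at least one, that depend only on $\eps$.

Suppose that $A$ allows recovery with factor $C$ in the tree model. It is injective on the vectors supported on a hull of size $k$, so $m\geqslant k$. We may therefore assume that $h$, and with it $k$, exceeds any given constant depending on $\eps$. After deleting dependent rows, we may also assume that $A$ has rank $m$.

\subsection{Preliminary lemmas}

Let $a_w$ be the columns of $A$, and let $Q\subset\rb^m$ be the convex hull of the vectors $\pm a_w$. It is the unit ball of the norm $\|z\|_Q=\min\{\|x\|_1:Ax=z\}$.

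\begin{lemma}
\label{lem:quot}
If $x$ is supported on a hull with at most $k$ vertices, then $\|x\|_1\leqslant2C\|Ax\|_Q$.
\end{lemma}
\begin{proof}
The decoder maps $0$ to $0$, so $\|e\|_1\leqslant C\sigma(e)$ whenever $Ae=0$. If $Ax'=Ax$, this gives $\|x-x'\|_1\leqslant C\sigma(x-x')\leqslant C\|x'\|_1$. Hence $\|x\|_1\leqslant(C+1)\|x'\|_1$.
\end{proof}

We may multiply $A$ on the left by any invertible matrix. To choose it, we use Pisier's theorem on regular ellipsoids~\cite{pisier}: \emph{for every $\alpha\in(0,2)$ there is a constant $c(\alpha)$ such that every symmetric convex body $Q\subset\rb^m$ admits a centered ellipsoid $\mathcal E$ with}
$$\ln N(Q,t\mathcal E)\leqslant c(\alpha)\,m\,t^{-\alpha}\quad\mbox{\emph{and}}\quad\ln N(\mathcal E,tQ)\leqslant c(\alpha)\,m\,t^{-\alpha}\quad\mbox{\emph{for all} }t\geqslant1 .$$
For $t<1$, a symmetric convex body $P$ satisfies $N(P,tP)\leqslant(3/t)^m$. As $\alpha\geqslant1$, both bounds thus hold for all $t>0$ with the constant $c_1=c(\alpha)+3$.

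\begin{lemma}
\label{lem:pos}
Let $\kappa\geqslant1$ and $\lambda=(c_1m/\kappa)^{2/\alpha}$. After an invertible linear change of coordinates in $\rb^m$, the following hold.
\begin{itemize}
\item[(a)] $N(Q,\sqrt\kappa\,\ball)\leqslant e^\kappa$ and $N(\sqrt\kappa\,\ball,\lambda Q)\leqslant e^\kappa$.
\item[(b)] Let $\pi$ be the Euclidean projection of $\xi$ on $Q$, and let $y=\xi-\pi$. Then
$$\E\max_{z\in Q}\langle y,z\rangle+\tfrac12\E\|\pi\|^2\leqslant c_2\kappa .$$
\end{itemize}
\end{lemma}
\begin{proof}
Choose coordinates in which $\sqrt\lambda\,\mathcal E=\sqrt\kappa\,\ball$. Then (a) holds, and $\ln N(Q,t\ball)\leqslant\kappa(\sqrt\kappa/t)^\alpha$ for all $t>0$.

Let $R$ be the maximum of $\langle\xi,z\rangle$ over $Q\cap\sqrt\kappa\,\ball$. Since $\alpha<2$, Dudley's inequality gives $\E R=O(\kappa/\eps)$. Moreover, $\mathrm{var}\,R\leqslant\kappa$. As $Q$ is convex and contains $0$, every $z\in Q$ satisfies $\langle\xi,z\rangle\leqslant R\max\{1,\|z\|/\sqrt\kappa\}$. Hence
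$$\E\max_{z\in Q}\Big(\langle\xi,z\rangle-\tfrac12\|z\|^2\Big)\leqslant\E R+\frac{\E R^2}{2\kappa}\leqslant c_2\kappa .$$
The maximum on the left is attained at $z=\pi$, where its value is $\langle y,\pi\rangle+\frac12\|\pi\|^2$. The optimality condition for the projection gives $\langle y,\pi\rangle=\max_{z\in Q}\langle y,z\rangle$, which proves (b).
\end{proof}

We apply Lemma~\ref{lem:pos} with
$$\rho=\lceil c_0\log L\rceil,\qquad\kappa=k/\rho .$$
The constant $c_0\geqslant2$ is fixed in Appendix~\ref{app:end}; none of $c_1,c_2,\dots$ depends on it. Since $k\geqslant h$, we have $\kappa\geqslant1$ for large $h$.

\subsection{Choice of two heights}

Let $g=\lfloor h/8\rfloor$. Since $8g\leqslant k$, there is a power of two $p\geqslant1$ with $k/16<pg\leqslant k/8$. Since $p2^g\leqslant k2^{h-1}\leqslant n/2$, the tree has depth at least $\log p+g$. We only use its vertices down to that depth. From now on, \emph{leaves} are the vertices of depth $\log p+g$, and \emph{heights} are measured from the leaves. There are $p$ vertices of height $g$.

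Let $\ell_j=\rho^j\lceil\sqrt g\rceil$, and let $I$ be the largest integer with $\ell_I\leqslant g$. For large $h$, we have $\ell_0\geqslant16$ and
\begin{equation}
\label{eq:I}
2\leqslant\frac{L}{4\log\rho}\leqslant I\leqslant L .
\end{equation}
For a vertex $v$, let $M_v$ be the maximum of $|\langle y,a_w\rangle|$ over the leaves $w\in\des(v)$, with $y$ as in Lemma~\ref{lem:pos}. Let $\Phi_j$ be the average of $M_v$ over all vertices of height $\ell_j$. Then
$$0\leqslant\Phi_0\leqslant\dots\leqslant\Phi_I\leqslant\max_{z\in Q}\langle y,z\rangle .$$
So there is an index $j<I$ with
\begin{equation}
\label{eq:gap}
\E(\Phi_{j+1}-\Phi_j)\leqslant c_2\kappa/I .
\end{equation}
Write $\ell=\ell_{j+1}$ and $\ell'=\ell_j=\ell/\rho$. Let $t$ be the power of two with $g/2<t\ell\leqslant g$, and put $s=pt$. Then
$$k/32\leqslant s\ell\leqslant k/8,\qquad1\leqslant t\leqslant\sqrt g\leqslant\ell\leqslant2^{\ell/4}.$$

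\subsection{A family of tree-sparse vectors}

Let $\mathbf v=(v_1,\dots,v_p)$ consist of one descendant of height $\ell$ of each vertex of height $g$. Each $v_i$ has $2^{\ell-\ell'}\geqslant2^{\ell/2}$ descendants of height $\ell'$. We split them, in a fixed way, into $t$ classes of equal size. This gives $s$ classes in total, each of size at least $2^{\ell/4}$.

A \emph{selection} $\omega=(\omega_1,\dots,\omega_s)$ picks one vertex in each class. Let $X_\omega$ be the set of vectors that take a value $\pm1/s$ at exactly one leaf below each $\omega_i$ and vanish elsewhere. Then $AX_\omega\subset Q$ and
\begin{equation}
\label{eq:list}
|X_\omega|=2^{s(\ell'+1)}\leqslant2^{2s\ell/\rho}\leqslant e^\kappa .
\end{equation}
Two selections for the same $\mathbf v$ are \emph{far apart} if they differ in more than $s/2$ classes.

\begin{lemma}
\label{lem:pack}
Fix $\mathbf v$.
\begin{itemize}
\item[(a)] Any set containing more than a fraction $2^{-k/512}$ of the selections contains two that are far apart.
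\item[(b)] If $\omega$ and $\omega'$ are far apart, $x\in X_\omega$ and $x'\in X_{\omega'}$, then $\|Ax-Ax'\|_Q\geqslant1/(2C)$.
\end{itemize}
\end{lemma}
\begin{proof}
The fraction of selections that agree with a given one in at least $s/2$ classes is at most $2^s2^{-s\ell/8}\leqslant2^{-s\ell/16}\leqslant2^{-k/512}$. This proves (a).

In (b), each class in which the selections differ contributes $2/s$ to $\|x-x'\|_1$, so $\|x-x'\|_1\geqslant1$. The hull of $\{v_1,\dots,v_p\}$ has at most $2p+pg$ vertices, and each of the at most $2s$ leaves in the support of $x-x'$ adds at most $\ell$ more. The total is at most $3pg+2s\ell\leqslant k$, so Lemma~\ref{lem:quot} applies.
\end{proof}

\subsection{Near-maximizers have small local width}

Let $Z$ be the union of the sets $AX_\omega$ over all selections for $\mathbf v$, and let $r_0=\sqrt\kappa/I$. For $z\in Z$, define
$$Y_z=\max_{z'\in Z}\frac{\langle\xi,z'-z\rangle}{\max\{\|z'-z\|,r_0\}},\qquad\chi(z)=\E Y_z .$$
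Each $Y_z$ is a nonnegative $1$-Lipschitz function of $\xi$.

\begin{lemma}
\label{lem:width}
There is a choice of $\mathbf v$ such that, for at least half of the selections $\omega$, some $z_\omega\in AX_\omega$ satisfies $\chi(z_\omega)\leqslant c_3\sqrt\kappa$.
\end{lemma}
\begin{proof}
Fix $\mathbf v$ and $\omega$, and let $z^*$, which depends on $\xi$, maximize $\langle y,z\rangle$ over $AX_\omega$. Then $\langle y,z^*\rangle=\frac1s\sum_{i=1}^sM_{\omega_i}$. Every $z'\in Z$ satisfies $\langle y,z'\rangle\leqslant\frac1p\sum_{i=1}^pM_{v_i}$. Therefore
$$\langle y,z'-z^*\rangle\leqslant\Delta:=\frac1p\sum_{i=1}^pM_{v_i}-\frac1s\sum_{i=1}^sM_{\omega_i}\qquad\mbox{for all }z'\in Z,$$
and $\Delta\geqslant0$. Since $\xi=y+\pi$, it follows that $Y_{z^*}\leqslant\Delta/r_0+\|\pi\|$. Hence, for every value of $\xi$,
$$\min_{z\in AX_\omega}\chi(z)\leqslant\chi(z^*)\leqslant\frac\Delta{r_0}+\|\pi\|+\max_{z\in AX_\omega}\big(\chi(z)-Y_z\big).$$
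We take expectations in $\xi$, using Lemma~\ref{lem:pos}(b), concentration and Eq.~(\ref{eq:list}):
$$\min_{z\in AX_\omega}\chi(z)\leqslant\frac{\E\Delta}{r_0}+\sqrt{2c_2\kappa}+\sqrt{2\kappa}.$$
Now average uniformly over $\mathbf v$ and $\omega$. The average of $\Delta$ is $\Phi_{j+1}-\Phi_j$. By Eq.~(\ref{eq:gap}), the average of the left-hand side is therefore at most $(c_2+\sqrt{2c_2}+\sqrt2)\sqrt\kappa$. For some $\mathbf v$, the same bound holds for the average over $\omega$ alone, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Covering argument}
\label{app:end}

Fix $\mathbf v$ as in Lemma~\ref{lem:width}, and let $F\subset Q$ be the set of the points $z_\omega$. For $z\in F$ and $r\geqslant r_0$, the definition of $\chi$ gives
$$\mathrm{w}\big(F\cap(z+r\ball)\big)\leqslant r\chi(z)\leqslant c_3r\sqrt\kappa .$$
By Sudakov's inequality, a maximal $(r/2)$-separated subset of $F\cap(z+r\ball)$ has at most $e^{c_4\kappa}$ points. So $F\cap(z+r\ball)$ is covered by at most $e^{c_4\kappa}$ balls of radius $r/2$ centered in $F$.

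By Lemma~\ref{lem:pos}(a), the set $F$ is covered by at most $e^\kappa$ balls of radius $2\sqrt\kappa$ centered in $F$. We halve the radius until it is at most $r_0$, which takes at most $2+\log I$ steps. By Lemma~\ref{lem:pos}(a) again, each of the resulting balls is covered by at most $e^\kappa$ translates of $(\lambda/I)Q$. Since $I\leqslant L$, we obtain
$$\ln N\big(F,(\lambda/I)Q\big)\leqslant c_5\kappa\log L\leqslant c_5k/c_0 .$$
We now fix $c_0=2048c_5$. The number of translates is then at most $2^{k/1024}$, which is less than $\frac12 2^{k/512}$ for large $k$. One translate thus contains $z_\omega$ for more than a fraction $2^{-k/512}$ of all selections. By Lemma~\ref{lem:pack}, it contains two points at $\|\cdot\|_Q$-distance at least $1/(2C)$. Its diameter in this norm is $2\lambda/I$, so $\lambda\geqslant I/(4C)$.

Recall that $\lambda=(c_1m/\kappa)^{2/\alpha}$ and $\alpha/2=1-\eps/2$. Using $C\geqslant1$ and Eq.~(\ref{eq:I}),
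$$m\geqslant\frac{\kappa}{c_1}\Big(\frac I{4C}\Big)^{1-\eps/2}\geqslant\frac{k}{4c_1\rho\,C}\Big(\frac{L}{4\log\rho}\Big)^{1-\eps/2}.$$
As $\rho=\lceil c_0\log L\rceil$, the right-hand side is at least $c_\eps kL^{1-\eps}/C$. This proves Proposition~\ref{prop:lower}.

\begin{thebibliography}{99}

\bibitem{crt} E.~Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{cdd} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22, 2009.

\bibitem{dipw} K.~Do~Ba, P.~Indyk, E.~Price, and D.~Woodruff. Lower bounds for sparse recovery. In \emph{Proc. SODA}, 2010.

\bibitem{fpru} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\leqslant1$. \emph{J. Complexity}, 26, 2010.

\bibitem{bcdh} R.~Baraniuk, V.~Cevher, M.~Duarte, and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

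\bibitem{open} P.~Indyk. Sparse recovery for tree models. In P.~Indyk, A.~McGregor, I.~Newman, and K.~Onak, editors, \emph{Open Problems in Data Streams, Property Testing, and Related Topics}, 2011. Also listed at sublinear.info.

\bibitem{ip} P.~Indyk and E.~Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In \emph{Proc. STOC}, 2011.

\bibitem{ir} P.~Indyk and I.~Razenshteyn. On model-based RIP-1 matrices. In \emph{Proc. ICALP}, 2013.

\bibitem{bbc} B.~Bah, L.~Baldassarre, and V.~Cevher. Model-based sketching and recovery with expanders. In \emph{Proc. SODA}, 2014.

\bibitem{bach} F.~Bach. Exploring large feature spaces with hierarchical multiple kernel learning. arXiv:0809.1493, 2008.

\bibitem{bloomier} B.~Chazelle, J.~Kilian, R.~Rubinfeld, and A.~Tal. The Bloomier filter: an efficient data structure for static support lookup tables. In \emph{Proc. SODA}, 2004.

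\bibitem{talagrand} M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

\bibitem{rw} H.~Rauhut and R.~Ward. Interpolation via weighted $\ell_1$ minimization. \emph{Appl. Comput. Harmon. Anal.}, 40, 2016.

\bibitem{cap} P.~Zhao, G.~Rocha, and B.~Yu. The composite absolute penalties family for grouped and hierarchical variable selection. \emph{Ann. Statist.}, 37, 2009.

\bibitem{pisier} G.~Pisier. A new approach to several results of V.~Milman. \emph{J. Reine Angew. Math.}, 393, 1989. See also Chapter~7 of \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\rb^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

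\end{thebibliography}

\end{document}
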